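# The Price of a Curvature Bound: Tight Symmetric-Circuit Complexity of Transformer Hessians

Claude

*Autonomous unpublished manuscript*

## Abstract

Closed-form bounds on the Hessian norm of a Transformer are attractive because they cost much less than the Hessian. We show that they cannot be both cheaper and accurate on all inputs. We model a closed form as a symmetric circuit: a computation with arbitrary real gates that treats all tokens alike and all features alike. Consider a single-head post-norm Transformer of fixed depth with squared loss, width $d$ and sequence length $d\le L\le d^{O(1)}$. For fixed $0<\varepsilon\le1/12$, estimating the Hessian spectral norm within a factor $d^\varepsilon$ takes size $\Theta(L^2d^2+Ld^4)$ for one block and $\Theta(L^2d^3)$ for two or more. In both cases this is the cost of computing every Hessian entry. With two or more blocks, no larger finite factor reduces the cost. The lower bounds are unconditional in this model and hold at zero-loss minima. They do not apply to randomized estimators.

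**Keywords:** Transformer Hessians, Spectral norm, Lower bounds, Symmetric circuits, Loss landscape.

## 1 Introduction

| Quantity | One block | Two or more blocks |
|---|---|---|
| Gradient | $O(L^2d)$ | $O(L^2d)$ |
| Hessian trace, or norm within any finite factor $\ge3d$ | $\Theta(L^2d^2)$ | $\Theta(L^2d^3)$ |
| Hessian norm within $d^\varepsilon$, $0<\varepsilon\le1/12$ | $\Theta(L^2d^2+Ld^4)$ | $\Theta(L^2d^3)$ |
| All Hessian entries | $\Theta(L^2d^2+Ld^4)$ | $\Theta(L^2d^3)$ |

Table 1: **Overview of the results.** Minimum size of a symmetric circuit, for fixed depth and $d\le L\le d^{O(1)}$.

The spectral norm of the loss Hessian controls stable step sizes and local approximations of the loss. Petrov et al. (2025) derive the Hessian of a full Transformer block and estimate its norm from the norms of the data and weights and from the LayerNorm variances. This estimate is the constant $M$ in their theorem on landscape convergence. They leave deep networks for future work.

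How far can such estimates be improved? One might hope that a longer formula would come close to the true norm at moderate cost. It could use the actual attention weights, the activation patterns and the alignments between layers. An example on which one particular bound is loose does not exclude this. We therefore prove a lower bound against all formulas below a given cost.

**Contributions.** In the setting of Section 3:

- We construct two zero-loss minima with bounded weights whose Hessian norms are $O(1)$ and $\Omega(d)$. Symmetric circuits cannot distinguish them with size $o(L^2d^2)$ for one block, or $o(L^2d^3)$ for more. Rescaling the Queries and Keys makes the gap arbitrarily large.
- We show that, for one block, an estimate within $d^{1/12}$ also needs size $\Omega(Ld^4)$.
- We give matching circuits for the Hessian rows of Table 1. From the second block onward, one Hessian–vector product per parameter is optimal in this model, even for the trace.

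**Outline.** Section 2 discusses earlier work and Section 3 defines the model. Section 4 states the results, and Section 5 discusses their scope. Appendix A contains the circuit lemmas and Appendix B the proofs.

## 2 Related Work

**Curvature of Transformers.** Deora et al. (2023) bound the Hessian of attention models, Ormaniec et al. (2024) derive it for a self-attention layer, and Petrov et al. (2025) add LayerNorm and the feed-forward network. Castin et al. (2024) and Emadi (2026) study the input sensitivity of attention. These works analyze particular expressions. We ask what any expression of a given cost can achieve.

**Cost of Derivatives.** A Hessian–vector product costs a constant number of gradients (Pearlmutter, 1994). Bishop (1992) computes the Hessian of a multilayer perceptron with a number of passes proportional to the number of units. Our upper bounds adapt these two ideas.

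The closest lower bound we know is Theorem 6.1 of Martens et al. (2012). It shows that bounded-depth arithmetic circuits for the exact Hessian diagonal of a certain quadratic form have superlinear size. Our model is incomparable with theirs: it requires symmetry but allows any depth and any gates. In return we obtain tight bounds, for a standard architecture, that survive approximation. The hardness results of Saha et al. (2026) and Alman and Song (2024) concern forward evaluation and gradients, both of which cost $O(L^2d)$ here.

**Symmetric Computation.** The parity gadgets below are due to Cai, Fürer and Immerman (1992). The method of supports comes from Anderson and Dawar (2017) and Dawar and Wilsenach (2020). Dawar, Pago and Seppelt (2025) relate symmetric algebraic circuits to treewidth, and Geerts and Reutter (2022) use index counting to study graph networks. Lemma 2 adapts these methods, together with the havens of Seymour and Thomas (1993), to two kinds of indices with different costs. The main new ingredient is a realization of the gadgets in the Jacobian of a Transformer, where the hidden parity decides whether a whole Hessian block vanishes.

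## 3 Preliminaries

We use the block of Petrov et al. (2025) with $d_V=d_K=d_{\rm ff}=d$. For $X\in\mathbb R^{L\times d}$,

$$A=\operatorname{softmax}\big(XW_QW_K^\top X^\top/\sqrt d\big),\qquad Y=\operatorname{LN}(X+AXW_V),\qquad Z=\operatorname{LN}\big(Y+\operatorname{ReLU}(YW_1)W_2\big).$$

LayerNorm acts on rows, with unit gain and zero shift. The network composes $N$ blocks with separate weights $w$, so it has $p=5Nd^2$ parameters. For final output $Z$ and target $T$, the loss is $\mathcal L=\|Z-T\|_F^2/(Ld)$. An *instance* is a triple $\mathcal I=(X,T,w)$, and $H(\mathcal I)=\nabla_w^2\mathcal L$.

**Assumption 1.** *All instances are regular: every row entering a LayerNorm has positive variance, and no ReLU preactivation is zero.*

**Assumption 2.** *The depth $N$ and an exponent $\eta\ge1$ are fixed, $d\le L\le d^\eta$, and $d$ is sufficiently large.*

Constants may depend on $N$, $\eta$ and, where it appears, $\varepsilon$.

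The group $G=\operatorname{Sym}_L\times\operatorname{Sym}_d$ acts on instances. Its first factor permutes the *token indices*. Its second permutes the *feature indices* simultaneously on every axis of length $d$, including keys and hidden neurons.

**Definition 1** (Symmetric circuit). *A circuit is a finite directed acyclic graph with coloured wires, where parallel wires have different colours. Each scalar entry of the instance labels one input gate. Every other gate applies an arbitrary real-valued function to the multiset of (colour, value) pairs on its incoming wires. The size is the number of wires.*

*The circuit is symmetric if the action of $G$ on the inputs extends to an action on all gates that preserves wires, colours and gate functions. A scalar output is a gate fixed by $G$. A tensor output is a family of gates permuted according to its indices.*

This definition covers matrix calculus evaluated as written. It includes matrix, Kronecker and Hadamard products, general tensor contractions, vectorization, commutation matrices, entrywise functions, and sums or maxima along axes. The size is then the usual operation count, up to a constant. Backpropagation is also symmetric. Choosing a random probe vector, or cutting a matrix into quadrants as in Strassen's algorithm, is not.

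A circuit is a *$\rho$-estimate* if its scalar output $M$ satisfies

$$\|H(\mathcal I)\|_2\le M(\mathcal I)\le\rho\,\|H(\mathcal I)\|_2\qquad\text{for every instance }\mathcal I .$$

## 4 Method

### 4.1 Circuits for the Hessian

**Theorem 1** (Upper bounds). *Fix $\varepsilon>0$.*

1. *For every $N$, symmetric circuits of size $O(L^2d^3)$ compute $H$, its trace and a $d^\varepsilon$-estimate.*
2. *For $N=1$, size $O(L^2d^2+Ld^4)$ suffices for $H$ and for a $d^\varepsilon$-estimate. Size $O(L^2d^2)$ suffices for the trace and for a $3d$-estimate.*

The proof is in Appendix B.1. One block is cheaper because the tokens being attended to do not depend on the weights.

### 4.2 Indistinguishable Flat and Sharp Minima

Put $S_1=L^2d^2$, and $S_N=L^2d^3$ for $N\ge2$.

**Theorem 2** (Unbounded gap). *There are $c,C>0$ such that for every $\lambda\ge1$ there are instances $\mathcal I_+,\mathcal I_-$ with the following properties.*

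1. *Both have zero loss, all LayerNorm variances equal to $1$, and all attention logits in $[-C,C]$. Every weight matrix has spectral norm at most $C$, except the first $W_K$, whose norm is at most $C\lambda$.*
2. *$\|H(\mathcal I_+)\|_2\le C$, whereas $\|H(\mathcal I_-)\|_2\ge c\lambda^2d$.*
3. *Every symmetric circuit of size less than $cS_N$ has the same scalar output on both.*

The proof is in Appendix B.3. A perturbation of the first Query matrix reaches the output along two paths, which cancel in $\mathcal I_+$ and reinforce each other in $\mathcal I_-$. With two blocks, one path passes through the Keys of the second block and the other through its Values. Their relative sign can be detected only by tracking five indices at once, two of which must be tokens.

**Corollary 1.** *If a symmetric circuit of size less than $cS_N$ outputs an upper bound on $\|H\|_2$ for every instance, then it overestimates $\|H(\mathcal I_+)\|_2$ by a factor $\Omega(\lambda^2d)$.*

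Indeed, $M(\mathcal I_+)=M(\mathcal I_-)\ge c\lambda^2d$.

The explicit expressions of Petrov et al. (2025) lie below this threshold. They require a forward pass, minima of row variances, and the spectral norms of a bounded number of $L\times d$ or $d\times d$ matrices. For such a matrix $B$, let $P=B^\top B$ and $s=\lceil\sqrt d\,\rceil$. Compute $P^a$ and $P^{sa}$ for $0\le a\le s$. Their pairwise inner products give $\operatorname{tr}P,\dots,\operatorname{tr}P^d$, from which one gate returns any singular value of $B$. The total size is $O(L^2d+d^{7/2})=o(S_1)$.

A dataset of copies of $(X,T)$ also satisfies both assumptions of that paper, namely a shared minimizer and positive variances. So those assumptions do not remove the obstruction.

### 4.3 Accurate Estimates for One Block

**Theorem 3** (Polynomial gap). *Let $N=1$. There are $c>0$ and two zero-loss instances whose Hessian norms differ by a factor greater than $d^{1/12}$, and on which every symmetric circuit of size less than $cLd^4$ has the same scalar output.*

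The proof is in Appendix B.4. When $L=o(d^2)$, an accurate estimate of the norm is therefore strictly more expensive than the exact trace.

**Theorem 4** (Tight complexity). *Under Assumptions 1 and 2, the minimum sizes of symmetric circuits for the Hessian quantities in Table 1 are as stated there.*

The proof is in Appendix B.5.

## 5 Discussion and Conclusion

In this model, a curvature formula that is accurate on every input costs as much as the full Hessian. The saving available for one block disappears at depth two.

Symmetry is essential to these conclusions. Power iteration on $H^2$ from a random vector estimates $\|H\|_2$ within a constant factor, with high probability, in $O(L^2d\log d)$ operations (Kuczyński and Woźniakowski, 1992). For two or more blocks, randomization thus saves a factor $\Omega(d^2/\log d)$ over every symmetric circuit.

The results are worst-case statements about structured instances, and cheap formulas may still be accurate on typical trained networks. We have not treated $L<d$, multiple heads or other losses. For one block, the trade-off between factors $d^{1/12}$ and $3d$ remains open.

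## A Appendix / Symmetric Circuit Preliminaries

Throughout, $m=\lceil2\eta\rceil+5$ and $(q,h)\in\{(3,2),(4,2),(4,1)\}$. Write $g(\mathcal I)$ for the value of a gate. By induction over the circuit, $(\pi g)(\pi\mathcal I)=g(\mathcal I)$ for $\pi\in G$.

### A.1 Supports

Let $B$ be a set of fewer than $m$ token indices and fewer than $m$ feature indices. It *supports* a gate or wire if that object is fixed by $\operatorname{Alt}([L]\setminus B)\times\operatorname{Alt}([d]\setminus B)$.

Alternating groups on two sets with at least three common points generate the alternating group on their union. Hence supports are closed under intersection, and an object with a support has a least one, denoted $\operatorname{sp}(\cdot)$. Least supports are equivariant under $G$. The least support of a wire contains those of its two ends.

Call such a set $B$ *admissible* if $|B|\le q$ or if $B$ contains fewer than $h$ tokens. Subsets of admissible sets are admissible. A symmetric circuit is *$(q,h)$-local* if every wire has an admissible support.

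**Lemma 1.** *A symmetric circuit of size less than $m^{-2m}L^hd^{\,q+1-h}$ is $(q,h)$-local.*

*Proof.* We use the following consequence of Dixon and Mortimer (1996, Theorem 5.2B). For fixed $m$ and large $n$, a subgroup of $\operatorname{Sym}_n$ of index less than $\binom nm$ contains $\operatorname{Alt}([n]\setminus B)$ for some $|B|<m$.

The stabilizer of a wire has index at most the circuit size, which is at most $d^{2\eta+3}<\binom dm\le\binom Lm$. Its intersections with the two factors of $G$ have no larger index in those factors. So the wire has a support.

Let its least support contain $n_1$ tokens and $n_2$ features. The orbit of the wire maps onto the orbit of this set, so it has at least

$$\binom L{n_1}\binom d{n_2}\ge m^{-2m}L^{n_1}d^{n_2}$$

elements. If the support were inadmissible, then $n_1\ge h$ and $n_1+n_2\ge q+1$. Since $L\ge d$, the orbit would be larger than the circuit. $\square$

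### A.2 Hidden Parities

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a loopless multigraph whose underlying simple graph is $q$-connected. Order its vertices and call the first $h$ *heavy*. If $h=2$, require $m$ parallel edges between the heavy vertices. A *node* is a vertex or an edge. We have $|\mathcal V|>q$, and deleting at most $q-1$ nodes leaves $\mathcal G$ connected.

A *state* of a vertex $v$ assigns signs with product $1$ to the edges at $v$. The states form a group $\Sigma_v$. A *twist* $t$ assigns a sign $t_{v,\epsilon}$ to each *half-edge*, meaning a vertex $v$ with an incident edge $\epsilon$. The group $\Gamma=\prod_v\Sigma_v\times\{\pm1\}^{\mathcal E}$ acts on twists by

$$(\gamma t)_{v,\epsilon}=\gamma_v(\epsilon)\,\gamma_\epsilon\,t_{v,\epsilon}.$$

A *coded family* consists of instances $\mathcal I_t$, a homomorphism $\Gamma\to\operatorname{Alt}_L\times\operatorname{Alt}_d$, and an assignment of a node, called the *type*, to some of the indices. It must satisfy four conditions.

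- **(F1)** $\Gamma$ preserves types and fixes untyped indices. An element that is trivial at a node fixes every index of that type.
- **(F2)** $\gamma\mathcal I_t=\mathcal I_{\gamma t}$.
- **(F3)** An entry of $\mathcal I_t$ depends on $t_{v,\epsilon}$ only if one of its two indices has type $v$.
- **(F4)** No feature has a heavy type, and no token has an edge type.

Write $\mathcal I_+$ for the instance with $t\equiv1$, and $\mathcal I_b$ for the one with $t=-1$ only at the half-edge $b$.

**Lemma 2.** *In a coded family, every $(q,h)$-local circuit has the same scalar output on $\mathcal I_+$ and on each $\mathcal I_b$.*

*Proof.* For admissible $B$, let $\bar B$ be its set of types, and let $v(B)$ be the first vertex outside $\bar B$. It exists by $|\mathcal V|>q$ or by (F4). Let $\beta(B)$ be the set of all half-edges of $\mathcal G$ whose vertex lies in the component of $v(B)$ in $\mathcal G-\bar B$. This set is nonempty and depends only on $\bar B$.

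*(i) If $B\subseteq B'$ are admissible, then $\beta(B')\subseteq\beta(B)$.* We may assume $\bar B\ne\bar B'$. It suffices to connect $v(B)$ and $v(B')$ in $\mathcal G-\bar B$. If $|B'|\le q$, then $|\bar B|\le q-1$ and this graph is connected. Otherwise $B'$ has fewer than $h$ tokens, so both vertices are heavy. If they differ, one of the $m$ edges between them is outside $\bar B$, because $B$ has fewer than $m$ features.

*(ii) If $b,b'\in\beta(B)$, then $\mathcal I_{b'}=\gamma\mathcal I_b$ for some $\gamma\in\Gamma_B$, the subgroup trivial at all nodes of $\bar B$.* A state with two negative entries moves the negative twist between two half-edges at one vertex. The element $\gamma_\epsilon=-1$ moves it across $\epsilon$. Compose these moves along a path in $\mathcal G-\bar B$.

We now prove by induction, for every gate $g$ leading to the output, that

$$g(\mathcal I_+)=g(\mathcal I_b)\qquad\text{for all }b\in\beta(\operatorname{sp}g).$$

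The least support of an input gate contains its indices, so this case follows from (F3).

For another gate, put $B=\operatorname{sp}g$ and fix $b\in\beta(B)$. By (F1), $\Gamma_B$ fixes $g$ and so permutes its incoming wires. Consider one orbit of these wires. They have the same colour, and their least supports have the same set of types and hence the same $\beta$. Choose $b'$ in this common $\beta$.

By (i) and induction, each wire in the orbit carries the same value on $\mathcal I_+$ and $\mathcal I_{b'}$. By (i) and (ii), $\mathcal I_{b'}=\gamma\mathcal I_b$ with $\gamma\in\Gamma_B$. As $\gamma$ permutes the orbit, the multiset of values on the orbit is the same for $\mathcal I_{b'}$ and $\mathcal I_b$. Taking the union over orbits proves the claim for $g$.

The output has empty support, and $\beta(\varnothing)$ contains every half-edge. $\square$

## B Appendix / Proofs of the Theorems

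### B.1 Proof of Theorem 1

**Any depth.** Backpropagation and its directional derivative are symmetric circuits of size $O(L^2d)$. Use one copy for each standard basis vector $e_\nu$ of parameter space. The group permutes these copies, and together they give $H$ in size $O(L^2d^3)$.

Applying $H$ a total of $s$ times to each basis vector gives

$$M_s=\Big(\sum_\nu\|H^se_\nu\|^2\Big)^{1/(2s)},\qquad \|H\|_2\le M_s\le p^{1/(2s)}\|H\|_2. \tag{1}$$

For $s=\lceil2/\varepsilon\rceil$ this is a $d^\varepsilon$-estimate.

**One block.** Write $(U_1,\dots,U_5)=(W_Q,W_K^\top,W_V,W_1,W_2)$. For token $i$, let $b_\alpha=a_\alpha U_\alpha+\xi_\alpha$, where the $\xi_\alpha$ are auxiliary shifts and

$$a_1=X_i,\quad a_2=b_1,\quad a_3=\operatorname{softmax}(b_2X^\top/\sqrt d)\,X,\quad a_4=\operatorname{LN}(X_i+b_3),\quad a_5=\operatorname{ReLU}(b_4).$$

At $\xi=0$, the terms $\mathcal L_i=\|\operatorname{LN}(a_4+b_5)-T_i\|^2/(Ld)$ sum to $\mathcal L$. Each costs $O(Ld)$ operations. Hence

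$$g_\beta=\frac{\partial\mathcal L_i}{\partial\xi_\beta},\qquad P_{\alpha\beta}=\frac{\partial^2\mathcal L_i}{\partial\xi_\alpha\partial\xi_\beta},\qquad R_{\alpha\beta}=\frac{\partial a_\beta}{\partial\xi_\alpha}$$

can be computed with $O(d)$ passes per token, for a total of $O(L^2d^2)$.

We have $\partial\mathcal L_i/\partial U_\beta(u,v)=a_\beta(u)g_\beta(v)$. For $\alpha\le\beta$, both factors depend on $U_\alpha$ only through $b_\alpha$. Therefore

$$\frac{\partial^2\mathcal L_i}{\partial U_\alpha(x,y)\,\partial U_\beta(u,v)}=a_\alpha(x)\big[P_{\alpha\beta}(y,v)\,a_\beta(u)+R_{\alpha\beta}(y,u)\,g_\beta(v)\big]. \tag{2}$$

Summing (2) over tokens gives $H$ in $O(Ld^4)$ further operations, and its trace in $O(Ld^2)$.

The block (2), or its transpose, can be applied to a $d\times d$ matrix in $O(d^2)$ operations. So a Hessian–vector product now costs $O(Ld^2)$, and (1) costs $O(Ld^4)$.

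Finally, the Frobenius inner product of the blocks (2) for two tokens is a sum of four contractions, each costing $O(d^2)$. Summing over token pairs gives $\|H\|_F$ in size $O(L^2d^2)$. This is a $3d$-estimate because $\sqrt p\le3d$. $\square$

### B.2 Construction Rules

All hard instances are built from the following parts.

**Directions.** A *direction* is the vector $\frac12(1,1,-1,-1)$ on its own four feature indices. Directions are orthonormal and have mean zero, and negating one is an even permutation. There are three kinds.

- An unlabelled direction is untyped and fixed by $\Gamma$.
- A direction labelled by an edge $\epsilon$ has type $\epsilon$, and $\gamma$ multiplies it by $\gamma_\epsilon$.
- A direction labelled $(v,\chi)$, where $\chi$ is the product of two specified coordinates of a state of $v$, has type $v$. The element $\gamma$ multiplies it by $\chi(\gamma_v)$.

**Tokens.** For selected vertices $v$, each state $\sigma\in\Sigma_v$ receives $n$ identical tokens of type $v$, with $n$ even. The element $\gamma$ sends them to the tokens of $\gamma_v\sigma$, which is an even permutation. The remaining tokens are blank and untyped.

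The *bit* of $\sigma$ on an edge $\epsilon$ is $t_{v,\epsilon}\sigma(\epsilon)$. A token *stores* this bit as the coefficient of a direction labelled $\epsilon$. It stores $\chi(\sigma)$ as the coefficient of a direction labelled $(v,\chi)$. Different vertices use different directions unless stated otherwise.

Every token vector $x_r$ also has coefficient $1$ on an unlabelled direction $\mathbf o$. A nonnegative coefficient on a second unlabelled direction makes all norms equal to a common value $R$. Directions that appear in no token are called *scratch*.

**Scaling.** We specify matrices $Q,K,V$ that send some directions to directions with the same label and vanish on the orthogonal complement of those inputs. Then we set

$$X_r=T_r=\frac{\sqrt d}{R}\,x_r,\qquad W_Q=\frac{R^2}{\lambda\sqrt d}\,Q,\qquad W_K=\lambda K,\qquad W_V=V,$$

with $\lambda$ replaced by $1$ after the first block. From now on all activations are divided by $\sqrt d/R$. In these units the logits are $\langle x_rQ,x_{r'}K\rangle$. LayerNorm fixes $x_r$, and its derivative there is an orthogonal projection that fixes all scratch directions.

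**Switches.** Let $\mathbf b,\mathbf b'$ lie in the scratch span, and let $\boldsymbol\mu$ be orthogonal to that span. A *switch* consists of four neurons, on their own indices, with input and output weights

$$(\boldsymbol\mu+\mathbf b,\ \boldsymbol\mu+\mathbf b,\ \boldsymbol\mu-\mathbf b,\ \boldsymbol\mu-\mathbf b),\qquad \tfrac14(\mathbf b',\mathbf b',-\mathbf b',-\mathbf b').$$

Its output at every $x_r$ is zero. Its *control* $\langle x_r,\boldsymbol\mu\rangle$ will always be nonzero, so its derivative is

$$\delta\mapsto\mathbf 1\{\langle x_r,\boldsymbol\mu\rangle>0\}\,\langle\delta,\mathbf b\rangle\,\mathbf b'. \tag{3}$$

We use two kinds of switches. The first kind is indexed by the states of a vertex. Such switches have that vertex as type, are permuted like tokens, and store bits and characters in their weights as tokens do. The second kind is an *eraser* for a scratch direction $\mathbf b$, with $\boldsymbol\mu=\mathbf o$ and $\mathbf b'=-\mathbf b$. Its four indices are typed and permuted like those of $\mathbf b$. All other neurons have input weight $-\mathbf o/\sqrt d$ and output weight zero.

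These rules give (F1) and (F3). They also give (F2). The matrices $Q,K,V$ and the erasers are invariant, $\chi$ is multiplicative, and the bit of $\gamma_v\sigma$ under $\gamma t$ is $\gamma_\epsilon$ times the bit of $\sigma$ under $t$.

**Derivatives.** In each construction every attention output is zero. Thus every block fixes $X$, the instance is regular, all variances are $1$, and the loss is zero. With values $v_{r'}$ and logits $S_{rr'}$, the derivative of the attention output at row $r$ is then

$$\sum_{r'}A_{rr'}\big(\delta S_{rr'}\,v_{r'}+\delta v_{r'}\big), \tag{4}$$

because the softmax centering term is a multiple of the zero output.

If a weight perturbation $\delta w$ changes output row $r$ by $\delta_r$ to first order, then at zero loss

$$\delta w^\top H\,\delta w=\frac{2}{LR^2}\sum_r\|\delta_r\|^2. \tag{5}$$

Let $\mathcal Q(\Delta)=L^{-1}\sum_r\|\delta_r\|^2$ for the perturbation $\delta Q=\Delta$ in the first block. By the scaling above, the first Query–Query block of $H$ is the quadratic form

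$$2\lambda^2dR^{-6}\,\mathcal Q. \tag{6}$$

**Parity rule.** The sum over $\Sigma_v$ of a product of distinct bits is zero unless the product is empty or contains all bits at $v$. To see this, flip one coordinate inside the product and one outside it.

### B.3 Proof of Theorem 2

Take the complete graph on $\{1,2,3,4\}$ if $N=1$, and on $\{1,\dots,5\}$ if $N\ge2$. Replace each of the edges $12$ and $13$ by $m$ parallel edges. Vertices $1$ and $2$ are heavy, and $(q,h)$ is $(3,2)$ or $(4,2)$, respectively.

Denote states of the vertices $1,2,3,4,5$ by $i,j,k,e,a$. A subscript gives the bit toward another vertex. Thus $i_2,i_3,j_1,k_1\in\{\pm1\}^m$, and all other bits are scalars. Write $\Pi(y)$ for the product of the entries of $y$.

Vertices $1,2,3$, and $5$ if present, receive tokens that store all their bits. The bits $j_3$ and $k_2$ share one direction $\mathbf c$. Take the largest possible even $n$, so that $n=\Theta(L)$, and take $R=\Theta(1)$. The symbol $\boldsymbol\kappa_{uv}$ denotes a fresh direction labelled $uv$, or an $m$-tuple of them for parallel edges. Every typed feature below has an edge, $4$ or $5$ as its type, so (F4) holds.

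Let $\mathcal I_-$ have a single negative twist, at vertex $3$. In $\mathcal I_\pm$, the bits of $k$ multiply to $\theta=\pm1$, and the bits of every other state multiply to $1$.

We need one identity. For $y\in\mathbb R^m$,

$$\exp\langle y,j_1\rangle=\prod_{\nu=1}^m(\cosh y_\nu+j_{1,\nu}\sinh y_\nu).$$

Let $P$ be a nonempty product of distinct scalar bits of $j$. The parity rule gives

$$\sum_j\exp\langle y,j_1\rangle\,P(j)=\begin{cases}|\Sigma_2|\prod_\nu\sinh y_\nu,&\text{if $P$ contains all scalar bits of $j$},\\ 0,&\text{otherwise.}\end{cases} \tag{7}$$

The same holds for $k$ with an extra factor $\theta$, since $|\Sigma_3|=|\Sigma_2|$. Put $c_0=|\Sigma_2|\sinh^m(1)$.

**Step 1: attention for $N=1$.** Let $\mathbf g,\mathbf g'$ be scratch directions labelled $24$ and $34$. Define $Q,K,V$ by the following table.

| Token | Query | Key | Value |
|---|---|---|---|
| $i$ | $i_2\cdot\boldsymbol\kappa_{12}+i_3\cdot\boldsymbol\kappa_{13}$ | $0$ | $0$ |
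| $j$ | $0$ | $j_1\cdot\boldsymbol\kappa_{12}+j_3\boldsymbol\kappa_{23}$ | $j_4\mathbf g$ |
| $k$ | $0$ | $k_1\cdot\boldsymbol\kappa_{13}+k_2\boldsymbol\kappa_{23}$ | $k_4\mathbf g'$ |

By (7), the attention output is zero. Now perturb $Q$ by $\Delta$. In (4), only the $\boldsymbol\kappa_{23}$ components of the keys survive (7), and they survive only in rows with a nonzero query.

Let $D_i$ be the softmax denominator of row $i$. Using $\Pi(i_2)\Pi(i_3)=i_4$, we obtain

$$\delta_i=z_i\,(\mathbf g+\theta i_4\mathbf g'),\qquad z_i=\frac{nc_0}{D_i}\,\Pi(i_2)\,\langle x_i\Delta,\boldsymbol\kappa_{23}\rangle. \tag{8}$$

All other rows are unperturbed. For Step 3, put $\hat e=e_3$.

**Step 2: the first three sublayers for $N\ge2$.** Let $\hat a=\chi_5(a)$ be the product of the coordinates of $a$ toward $1$ and $2$. Let $\hat e=\chi_4(e)$ be the product of the coordinates of $e$ toward $3$ and $5$. In both instances,

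$$\hat a=a_1a_2=a_3a_4,\qquad \hat e=e_3e_5=e_1e_2.$$

Token $a$ also stores $\hat a$. We use a key direction $\boldsymbol\kappa$ labelled $(5,\chi_5)$. We also use scratch directions $\mathbf f,\mathbf f',\mathbf g$ labelled $15,45,24$, and scratch directions $\mathbf f'',\mathbf g'$ labelled $(4,\chi_4)$.

*First attention.* Tokens $j$ and $k$ have queries $j_5\boldsymbol\kappa_{25}$ and $k_5\boldsymbol\kappa_{35}$. Token $a$ has key and value

$$a_2\boldsymbol\kappa_{25}+a_3\boldsymbol\kappa_{35}+\hat a\,\boldsymbol\kappa,\qquad a_1\mathbf f+a_4\mathbf f'.$$

All other queries, keys and values are zero.

A product containing exactly one of $a_1,a_4$ sums to zero. So the attention output vanishes, and only the $\boldsymbol\kappa$ component of the keys contributes to (4). Put $\zeta(x)=\langle x\Delta,\boldsymbol\kappa\rangle$. Since $\hat a(a_1\mathbf f+a_4\mathbf f')=a_2\mathbf f+a_3\mathbf f'$,

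$$\delta_j=\alpha\,j_5\,\zeta(x_j)\,\mathbf f,\qquad \delta_k=\alpha\,k_5\,\zeta(x_k)\,\mathbf f',\qquad \alpha=\frac{8n\sinh1}{L+8n(\cosh1-1)}.$$

All other rows are unperturbed.

*First feed-forward layer.* For each of the eight states $e$, use a switch with $\mathbf b=e_5\mathbf f'$ and $\mathbf b'=\hat e\,\mathbf f''/4$. Its control is $k_4e_3-\frac12$ on token $k$, and $-\frac12$ on tokens of other types. On token $k$, the four switches with $e_3=k_4$ are active. By (3), $\delta_j$ is unchanged and

$$\delta_k=\alpha\,k_5\,\zeta(x_k)\,(\mathbf f'+k_4\mathbf f'').$$

*Second attention.* Token $i$ has query $i_2\cdot\boldsymbol\kappa_{12}+i_3\cdot\boldsymbol\kappa_{13}+i_5\boldsymbol\kappa_{15}$. Tokens $j$ and $k$ have keys $j_1\cdot\boldsymbol\kappa_{12}$ and $k_1\cdot\boldsymbol\kappa_{13}$. Token $j$ has value $j_4\mathbf g$. On scratch directions, set $\mathbf fK=\boldsymbol\kappa_{15}$ and $\mathbf f''V=\mathbf g'$. Everything else is zero.

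The output vanishes by (7). At row $i$, the derivative (4) is

$$\frac{n\alpha}{D_i}\Big[i_5\sum_j\exp\langle i_2,j_1\rangle\,j_4j_5\,\zeta(x_j)\,\mathbf g+\sum_k\exp\langle i_3,k_1\rangle\,k_4k_5\,\zeta(x_k)\,\mathbf g'\Big].$$

The function $\zeta(x_j)$ is affine in the bits of $j$. By (7), only its term $j_3\zeta(\mathbf c)$ survives. Likewise, only $k_2\zeta(\mathbf c)$ survives in the second sum. As $i_5\Pi(i_2)\Pi(i_3)=i_4$,

$$\delta_i=z_i\,(\mathbf g+\theta i_4\mathbf g'),\qquad z_i=\frac{n\alpha c_0}{D_i}\,i_5\,\Pi(i_2)\,\zeta(\mathbf c). \tag{9}$$

Other rows have zero query and receive nothing, by (7) with $y=0$. Their residual streams still carry $\mathbf f,\mathbf f',\mathbf f''$. We put erasers for these three directions in the second feed-forward layer.

**Step 3: cancellation.** In both cases $\hat e=e_1e_2$. In the next feed-forward layer, use for each $e\in\Sigma_4$ a switch with

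$$\mathbf b=e_2\mathbf g+\hat e\,\mathbf g',\qquad \mathbf b'=-\mathbf b/|\Sigma_4|.$$

Its control is $i_4e_1-\frac12$ on token $i$, and $-\frac12$ on tokens of other types.

On token $i$, half of these switches are active, and each active one has $\mathbf b=\pm(\mathbf g+i_4\mathbf g')$. By (3), together with the residual connection they act as

$$\delta\mapsto\delta-\tfrac12\langle\delta,\mathbf g+i_4\mathbf g'\rangle(\mathbf g+i_4\mathbf g').$$

This map annihilates (8) or (9) when $\theta=1$ and fixes it when $\theta=-1$. Any further blocks have $Q=K=V=0$ and no switches, so they leave the perturbation unchanged.

**Step 4: the Hessian norms.** Only $O(1)$ directions and switches are used, which gives part 1.

In $\mathcal I_-$, take $\Delta=\mathbf o^\top\boldsymbol\kappa_{23}$ if $N=1$, and $\Delta=\mathbf c^\top\boldsymbol\kappa$ otherwise. Then $\|\Delta\|_F=1$. Since $D_i\le L\exp(m)$ and $n=\Theta(L)$, we have $|z_i|=\Omega(1)$ on $\Omega(L)$ rows. By (6), $\|H(\mathcal I_-)\|_2\ge c\lambda^2d$.

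In $\mathcal I_+$, the derivative of the output in the first $W_Q$ is zero by Step 3. The derivative in the second $W_Q$ is also zero. There only tokens $j$ have nonzero values, and their keys depend only on $j_1$, so every product in (4) contains $j_4$ and omits $j_3$. Later Query matrices have zero derivative because $V=0$.

A unit perturbation of the remaining weights changes each of $K,V,W_1,W_2$ by at most $1$ in Frobenius norm, as $\lambda\ge1$. All token vectors and all matrices $Q,K,V,W_1,W_2$ have norm $O(1)$. The rows of $A$ are probability vectors, and the LayerNorm derivatives are projections. By (4), each sublayer therefore turns a bound $\max_r\|\delta_r\|\le u$ into a bound $O(1+u)$. Now (5) gives $\|H(\mathcal I_+)\|_2\le C$, which proves part 2.

Part 3 follows from Lemmas 1 and 2, because $L^hd^{\,q+1-h}=S_N$. $\square$

### B.4 Proof of Theorem 3

**Step 1: a gap of $4/3$.** For $\tau\in\mathbb Z_3$, take query vertices $u_\tau$ and key vertices $v_\tau$. Each triple forms a triangle, and $u_\tau$ is joined to $v_\tau$ and $v_{\tau+1}$. This graph is the octahedron, which is $4$-connected. Let $u_0$ be heavy and $(q,h)=(4,1)$.

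A state $\sigma$ of $u_\tau$ has bits $x^-,x^+,y^-,y^+$ toward $u_{\tau-1},u_{\tau+1},v_\tau,v_{\tau+1}$. A state $a$ of $v_\tau$ has bits $w^-,w^+,z^-,z^+$ toward $v_{\tau-1},v_{\tau+1},u_{\tau-1},u_\tau$. Let $\chi(a)$ be the product of the coordinates of $a$ toward $u_\tau$ and $v_{\tau+1}$. The instances we compare are twisted only at $u_0$, so in them $\chi(a)=z^+w^+=z^-w^-$.

Introduce orthonormal symbols $\mathbf c_\tau,\mathbf g_\tau,\mathbf b_{\tau,\tau'},\boldsymbol\kappa_\tau$, labelled by $u_{\tau-1}u_\tau$, $v_\tau v_{\tau+1}$, the edge $u_\tau v_{\tau'}$, and $(v_\tau,\chi)$, respectively. Define

$$\begin{aligned}
\mathbf s(\sigma)&=x^-\mathbf c_\tau+x^+\mathbf c_{\tau+1},&\qquad \mathbf q(\sigma)&=y^-\mathbf b_{\tau,\tau}+y^+\mathbf b_{\tau,\tau+1},\\
\mathbf k(a)&=z^-\mathbf b_{\tau-1,\tau}+z^+\mathbf b_{\tau,\tau},& \mathbf v(a)&=w^-\mathbf g_{\tau-1}+w^+\mathbf g_\tau,\\
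\mathbf p(a)&=\chi(a)\boldsymbol\kappa_\tau,& \mathbf r(\sigma)&=y^-\boldsymbol\kappa_\tau+y^+\boldsymbol\kappa_{\tau+1}.
\end{aligned}$$

Let $B(\sigma,a)=\langle\mathbf q(\sigma),\mathbf k(a)\rangle\in\{0,\pm1\}$, with the convention $B^0=1$. Fix a state $\sigma$ of $u_\tau$ and sum over all $24$ key states. For $\nu\in\{0,1,2\}$, the parity rule gives

$$\sum_aB^\nu\,\mathbf v=0,\qquad \sum_aB^\nu\,\mathbf k\otimes\mathbf v=0,\qquad \sum_aB^\nu\,\mathbf p\otimes\mathbf v=\mathbf 1\{\nu=1\}\cdot8\,\mathbf r(\sigma)\otimes\mathbf g_\tau. \tag{10}$$

In the first two sums, every product contains exactly one of $w^\pm$. In the third, an even power of $B$ is constant on each vertex, which leaves products of odd degree. For $\nu=1$, we have $B\chi=y^-w^+$ on $v_\tau$ and $B\chi=y^+w^-$ on $v_{\tau+1}$, and $B=0$ on the third key vertex.

Let $\theta_\tau=x^-x^+y^-y^+$ at $u_\tau$. Then $\theta_1=\theta_2=1$, and $\theta_0=\theta$ is $1$ without a twist and $-1$ with one. We have

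$$\mathbf s(\sigma)\otimes\mathbf r(\sigma)=x^-y^-P_\tau+x^-y^+P'_\tau,$$

where

$$P_\tau=\mathbf c_\tau\otimes\boldsymbol\kappa_\tau+\theta_\tau\,\mathbf c_{\tau+1}\otimes\boldsymbol\kappa_{\tau+1},\qquad P'_\tau=\mathbf c_\tau\otimes\boldsymbol\kappa_{\tau+1}+\theta_\tau\,\mathbf c_{\tau+1}\otimes\boldsymbol\kappa_\tau.$$

Since $y^-y^+$ sums to zero, treating these tensors as column vectors gives

$$\Phi_\theta:=\frac18\sum_\sigma(\mathbf s\otimes\mathbf r)(\mathbf s\otimes\mathbf r)^\top=\sum_\tau\big(P_\tau P_\tau^\top+P'_\tau P_\tau'^\top\big).$$

The $P'_\tau$ have squared norm $2$ and are orthogonal to each other and to all $P_\tau$. The Gram matrix of the $P_\tau$ has diagonal entries $2$ and off-diagonal entries $\theta,1,1$. Its eigenvalues are $4,1,1$ for $\theta=1$, and $3,3,0$ for $\theta=-1$. Thus

$$\|\Phi_{+1}\|_2=4,\qquad\|\Phi_{-1}\|_2=3.$$

**Step 2: amplification.** Let $\ell$ be the largest integer with $40\cdot24^\ell\le d$. Use $n=2$ tokens for each $\ell$-tuple $\sigma$ of query states and for each $\ell$-tuple $a$ of key states. Extend $\mathbf s,\mathbf q,\mathbf r,\mathbf k,\mathbf p,\mathbf v$ to tuples by tensor products, and extend $B$ by ordinary products. Tensor products of symbols are represented by directions.

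In separate groups of directions, a query token stores $\Lambda\,\mathbf s(\sigma)$ and $\mathbf q(\sigma)$, and a key token stores $\mathbf k(a)$, $\mathbf p(a)$ and $\mathbf v(a)$. For large $\Lambda$, take $R$ to be the norm of the query tokens, so that they need no padding.

Token $\sigma$ has query $\mathbf q(\sigma)$. Token $a$ has key $\mathbf k(a)+\mathbf p(a)$, and its value is a copy of $\mathbf v(a)$ in scratch directions. All other queries, keys and values are zero, and there are no switches. The construction uses at most $10\cdot6^\ell$ directions and $4\cdot24^\ell$ nonblank tokens, so it fits.

The logit between $\sigma$ and $a$ is $B\in\{0,\pm1\}$, and

$$\exp B=1+B\sinh1+B^2(\cosh1-1).$$

Each of these three terms factors over the $\ell$ coordinates, so (10) applies to each factor. It follows that the attention output is zero. It also follows that (4) vanishes on rows with zero query, while on query tokens

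$$\|\delta_\sigma\|=\frac{2\cdot8^\ell\sinh1}{L+2\cdot16^\ell(\cosh1-1)}\,\big|\langle x_\sigma\Delta,\mathbf r(\sigma)\rangle\big|.$$

The denominator uses the fact that $16^\ell$ key tuples have $B\ne0$, half with each sign.

Let $\mathcal I_{(\theta)}$ use parity $\theta$ in all $\ell$ coordinates. As $\Lambda\to\infty$, we have $x_\sigma/\Lambda\to\mathbf s(\sigma)$. So $\mathcal Q/\Lambda^2$ converges to a positive multiple of the quadratic form of $\Phi_\theta^{\otimes\ell}$, and the multiple does not depend on $\theta$.

For fixed $\Lambda$, the Jacobian in $W_Q$ is proportional to $\lambda$, the Jacobian in $W_K$ is proportional to $1/\lambda$, and the others do not depend on $\lambda$. Hence, by (5) and (6),

$$\lim_{\Lambda\to\infty}\lim_{\lambda\to\infty}\frac{\|H(\mathcal I_{(+1)})\|_2}{\|H(\mathcal I_{(-1)})\|_2}=\Big(\frac43\Big)^\ell.$$

Because $\log(4/3)/\log24>0.09>1/12$, this limit exceeds $d^{1/12}$ for large $d$. Fix finite $\Lambda$ and $\lambda$ for which the ratio does too.

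**Step 3: indistinguishability.** Change the parity in one coordinate at a time. With the other coordinates fixed, let $\Gamma$ act on the chosen one, and give each token and direction the type of its factor in that coordinate. Conditions (F1)–(F3) hold as in Appendix B.2. Condition (F4) holds because no direction has a query vertex as its type.

By Lemma 2, none of the $\ell$ changes affects the output of a $(4,1)$-local circuit. By Lemma 1, this covers every symmetric circuit of size less than $m^{-2m}Ld^4$. $\square$

### B.5 Proof of Theorem 4

Theorem 1 gives all the upper bounds.

**Estimates and the trace.** A $\rho$-estimate of size less than $cS_N$ would give $c\lambda^2d\le\rho C$ for every $\lambda\ge1$, by Theorem 2. This is impossible for finite $\rho$. The two Hessians in that theorem are positive semidefinite, so their traces are at most $pC$ and at least $c\lambda^2d$, respectively. These differ for large $\lambda$, so the trace also needs size $cS_N$. For $N=1$ and $\rho\le d^{1/12}$, Theorem 3 adds the lower bound $cLd^4$.

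**All entries.** Suppose a $(q,h)$-local circuit outputs $H$. Append one copy gate for each entry, and then compute $\operatorname{tr}H^{2s}$ by ordinary matrix multiplication. Every new wire is supported by at most six feature indices and no tokens. Since $m\ge7$, the extended circuit is still $(q,h)$-local.

The proofs of Theorems 2 and 3 use circuit size only to obtain locality. They therefore show that $\operatorname{tr}H^{2s}$ agrees on the corresponding pair of instances for every $s$. Taking $2s$-th roots and letting $s\to\infty$ makes the two spectral norms equal, a contradiction. By Lemma 1, computing $H$ requires size $\Omega(S_N)$, and also size $\Omega(Ld^4)$ when $N=1$. $\square$
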